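# NEGATIVE ASSOCIATION OF RANKS UNDER NON-NULL MODELS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Joag-Dev and Proschan proved that a uniformly random arrangement of $n$ numbers is negatively associated (NA). We ask how far uniformity can be relaxed within the six classical distance-based ranking models.

Under Kendall's distance (the Mallows distribution) the ranks are NA for every value of the parameter. Under Cayley's distance (the Ewens distribution with parameter $\theta$) the arrangement of arbitrary numbers is NA if and only if $\theta^2\ge (n-2)(1-\theta)$. Under the footrule with nonnegative concentration parameter, the ranks are negative quadrant dependent in pairs; whether they are NA is left open. Under the Spearman, Hamming and Ulam distances even the pairwise property can fail with three items. Applications are made to selection by judges who have preferences, to linear rank statistics, and to contingency tables.

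*Key words and phrases.* Negative association, permutation distribution, Mallows model, Ewens distribution, footrule, ranking and selection.

## 1. Introduction and summary.

Let $\sigma$ be a random permutation of $\{1,\dots,n\}$, where $\sigma(i)$ is the rank of item $i$, and let $x_1,\dots,x_n$ be real scores. Theorem 2.11 of Joag-Dev and Proschan (1983), cited below as JP, says that $(x_{\sigma(1)},\dots,x_{\sigma(n)})$ is NA when $\sigma$ is uniform. This strengthened a pairwise result of Lehmann (1966) and gave error bounds for selection procedures. Those bounds assume that the judges have no preferences, and JP point out that this need not be the least favorable case.

The standard alternatives to uniformity (Mallows, 1957; Fligner and Verducci, 1986; Diaconis, 1988) have the form

$$P(\sigma)\propto\exp\{-\beta\, d(\sigma\sigma_0^{-1})\},\tag{1.1}$$

where $\sigma_0$ is a central ranking and $d$ measures distance from the identity. The six classical choices of $d(\sigma)$ are:

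- *Kendall:* the number of inversions;
- *Cayley:* $n$ minus the number of cycles;
- *footrule:* $\sum|\sigma(i)-i|$;
- *Spearman:* $\sum(\sigma(i)-i)^2$;
- *Hamming:* the number of $i$ with $\sigma(i)\ne i$;
- *Ulam:* $n$ minus the length of a longest increasing subsequence.

A change of $\sigma_0$ only relabels the items, so in Section 2 we take $\sigma_0$ to be the identity. The case $\beta=0$ is that of JP.

In Section 2 we prove NA for the Kendall model with monotone scores and any real $\beta$ (Theorem 2.3). For the Cayley model we find the exact range of NA for each $n$ (Theorem 2.6). This range contains all $\beta\ge0$, and the scores may be arbitrary. For the footrule with $\beta\ge0$ we obtain the pairwise property only (Theorem 2.7).

A lower bound and several examples then mark the limits. If all $n$ and all $\beta\ge0$ are to be allowed, the pairwise property of the ranks holds for exactly these three distances, and the full statement of JP holds for Cayley's distance alone (Corollary 2.11). Section 3 contains the applications.

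The nearest earlier results known to us are the following. Malinovsky and Rinott (2023) and Su, Zou and Hu (2026) establish negative dependence for scores in several tournament models. The theory of Borcea, Brändén and Liggett (2009) gives NA for many binary vectors. In the Kendall model, the indicators of $\sigma(i)\le r$ for one common $r$ are independent Bernoulli variables conditioned on their sum, so they are NA by JP Theorem 2.8. This says nothing about different thresholds. Johnson, Leader and Long (2020) prove correlation inequalities for permutations, but theirs concern positive correlation in Bruhat orders. We know of no earlier proof of NA for the rank vectors of the Mallows or Ewens families.

As in JP, we condition on the item $I$ that receives the smallest value and use

$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid I)+\operatorname{Cov}\{E(f\mid I),E(g\mid I)\}.\tag{1.2}$$

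In the uniform case, symmetry reduces the last term to a covariance of two-valued functions. That symmetry is absent here, and most of our work goes into replacing it. "Increasing" and "decreasing" are meant in the weak sense.

## 2. Theoretical results.

**DEFINITION 2.1.** A vector $(X_1,\dots,X_n)$ is *NA* if $\operatorname{Cov}\{f(X_i,i\in A),\,g(X_i,i\in B)\}\le0$ for every partition $A,B$ of the indices and all increasing $f,g$. A pair $(X,Y)$ is *negative quadrant dependent* (NQD) if $P(X>x,Y>y)\le P(X>x)P(Y>y)$ for all $x,y$.

We use three facts from JP. For a pair, NA and NQD agree (Property $P_1$). NA passes to increasing functions of disjoint blocks ($P_6$). It also passes to unions of independent NA vectors ($P_7$).

The Kendall model requires a covariance inequality for two functions that need not be monotone.

**LEMMA 2.2.** *Let $I$ take the values $1,\dots,n$ with probabilities $p_i>0$, and let $A,B$ be a partition of these values into nonempty sets. Suppose that for every $b\in B$,*

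$$F(i)\le F(b)\ \text{ for all } i<b,\qquad E\{F(I)\mid I>b\}\le F(b)\ \text{ if } b<n.\tag{2.1}$$

*Suppose that $G$ satisfies the same conditions at every $a\in A$. Then $\operatorname{Cov}\{F(I),G(I)\}\le0$.*

PROOF. By symmetry assume $n\in A$, and put $m=\max B$. For $i\le m$ define

$$u_i=F(\min\{b\in B:b\ge i\}),\qquad v_i=G(\min\{a\in A:a\ge i\}).$$

By hypothesis both sequences are increasing, and

$$\sum_{j\ge i}p_j\{u_i-F(j)\}\ge0,\qquad \sum_{j\ge i}p_j\{v_i-G(j)\}\ge0.\tag{2.2}$$

Set

$$D_i=\sum_{j\ge i}p_j\{u_i-F(j)\}\{v_i-G(j)\}.$$

On $\{m+1,\dots,n\}$ the function $G$ is increasing, and its first value is at least the mean of any later ones. It is therefore constant there, equal to $v_m$. Since $u_m=F(m)$, we get $D_m=0$.

Let $i<m$. If $i\in A$, then $u_i=u_{i+1}$ and $v_i=G(i)$, so by (2.2)

$$D_i=D_{i+1}-(v_{i+1}-v_i)\sum_{j>i}p_j\{u_{i+1}-F(j)\}\le D_{i+1}.$$

If $i\in B$, the same computation applies with the two factors exchanged. Thus $D_1\le0$. A last use of (2.2) gives

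$$\operatorname{Cov}\{F(I),G(I)\}=D_1-\{u_1-EF(I)\}\{v_1-EG(I)\}\le0.\qquad\square$$

**THEOREM 2.3.** *In the Kendall model, $(\sigma(1),\dots,\sigma(n))$ is NA for every $n$ and every real $\beta$. The same holds for $(x_{\sigma(1)},\dots,x_{\sigma(n)})$ whenever $x_r$ is monotone in $r$.*

PROOF. The second assertion follows from the first. Reversing the labels of the items changes the sign of $\beta$, so we may assume $q=e^{-\beta}\le1$. We use induction on $n$, the case $n=1$ being trivial.

Let $I=\sigma^{-1}(1)$. If $I=i$, then item $i$ takes part in exactly $i-1$ inversions. Hence, given $I=i$, the other ranks listed in the order of their items form a vector $Y=(Y_1,\dots,Y_{n-1})$ with the Kendall distribution on the values $2,\dots,n$. By induction the first term on the right of (1.2) is at most zero.

For the second term we apply Lemma 2.2. It is enough to verify (2.1) for $F(i)=E(f\mid I=i)$, where $f$ is any increasing function that does not depend on coordinate $b$.

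*The first condition.* Let $Y^{(k)}$ be $Y$ with its $k$th entry deleted. Given all entries other than $Y_k$ and $Y_{k+1}$, we have $Y_k<Y_{k+1}$ with probability $1/(1+q)\ge\frac12$. The vectors $Y^{(k)}$ and $Y^{(k+1)}$ differ in one place, where the first has $Y_{k+1}$ and the second has $Y_k$. So $Y^{(k)}$ is stochastically decreasing in $k$.

Fix $i<b$. Let $f_0$ be $f$ with coordinate $i$ set equal to 1, regarded as a function of the coordinates other than $i$ and $b$. Given $I=i$, these coordinates form $Y^{(b-1)}$. Given $I=b$, they form $Y^{(i)}$. Therefore

$$F(i)=Ef_0(Y^{(b-1)})\le Ef_0(Y^{(i)})\le F(b).$$

*The second condition.* Put $c_j=\#\{k>j:\sigma(k)<\sigma(j)\}$, so that item $j$ takes the $(c_j+1)$st smallest rank not used by items $1,\dots,j-1$. This is a bijective coding with $0\le c_j\le n-j$, and the number of inversions is $\sum c_j$. The $c_j$ are therefore independent. Moreover,

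$$\{I>b\}=\{c_1,\dots,c_b\ge1\},\qquad \{I=b\}=\{c_1,\dots,c_{b-1}\ge1,\ c_b=0\}.$$

Resetting $c_b$ to zero thus turns the law given $I>b$ into the law given $I=b$. The items before $b$ keep their ranks. The items after $b$ keep their relative order, and in their set of ranks the value 1 is replaced by the former rank of $b$. So no rank other than that of $b$ decreases, and $E(f\mid I>b)\le F(b)$. $\square$

For the Cayley model we use a description that is preserved by conditioning.

**DEFINITION 2.4.** Fix $\theta>0$. Let $S$ be a set of $n$ items and let $h:S\to\mathbb R$ be one-to-one. We call $h(i)$ the *home* of $i$, and $i$ the *owner* of $h(i)$. Denote by $\mathcal E(h)$ the law of $X_i=h(\pi(i))$, $i\in S$, where $\pi$ is a permutation of $S$ with probability proportional to $\theta^{\text{number of cycles}}$.

This is the distribution of Ewens (1972) in its permutation form. The Cayley model has $h(i)=i$ and $\theta=e^\beta$. Write $N=\theta+n-1$. Three elementary properties are needed.

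PROPERTY $E_1$. A given value goes to its owner with probability $\theta/N$, and to each other item with probability $1/N$.

PROPERTY $E_2$. Given $X_i=h(j)$, the other coordinates have law $\mathcal E(h')$. Here $h'$ is the restriction of $h$ to $S\setminus\{i\}$, except that $h'(j)=h(i)$ if $j\ne i$.

PROPERTY $E_3$. If $h_1\le h_2$ pointwise, then $\mathcal E(h_1)$ is stochastically smaller than $\mathcal E(h_2)$.

For $E_3$, use the same $\pi$ in both laws. For $E_1$ and $E_2$, erase $i$ from its cycle. This maps $\{\pi:\pi(i)=j\}$ bijectively onto the permutations of $S\setminus\{i\}$. If $j=i$, one cycle is lost. If $j\ne i$, no cycle is lost, and the item that held the value $h(i)$ is now mapped to $j$.

The critical condition turns out to be

$$\theta^2\ge(n-2)(1-\theta).\tag{2.3}$$

It holds for all $\theta\ge1$. If it holds for $n$, it holds for every smaller number of items down to 2.

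**LEMMA 2.5.** *Let $X$ have law $\mathcal E(h)$ on $n\ge2$ items, and assume (2.3). Let $I$ be the item with the smallest value. If $f$ is increasing and does not depend on $X_b$, then $E(f\mid I=b)\ge Ef$.*

PROOF. This is clear for $n=2$, and we proceed by induction. Let $T$ be the item with the largest value. Let $\ell$ and $t$ be the owners of the smallest and largest values. Put

$$M=E(f\mid I=b),\qquad L=E(f\mid T=b),$$

and, for $i\ne b$,

$$p_i=P(T=i\mid I=b),\qquad M_i=E(f\mid I=b,T=i),\qquad L_i=E(f\mid T=b,I=i).$$

Thus $M=\sum_{i\ne b}p_iM_i$. By $E_2$ and the induction hypothesis,

$$E(f\mid T=i)\le M_i,\qquad i\ne b.\tag{2.4}$$

By $E_2$, conditioning on $T=b$ can only lower the homes of the other items, while conditioning on $I=b$ can only raise them. Hence $L\le M$ by $E_3$.

*Case 1: $b\ne t$.* Given $I=b$, item $t$ still owns the largest value. By $E_1$, $P(T=b)=1/N$ and $P(T=i)=(N-1)p_i/N$ for $i\ne b$. So (2.4) gives $N\,Ef\le L+(N-1)M\le NM$.

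*Case 2: $b=t$.* Given $I=b$, the largest value is owned by $\ell$. Thus $p_\ell=\theta/(N-1)$, and every other $p_i$ equals $1/(N-1)$. From (2.4),

$$N\,Ef\le\theta L+\sum_{i\ne b}M_i=\theta L+(1-\theta)M_\ell+(N-1)M.$$

It remains to prove

$$\theta L+(1-\theta)M_\ell\le M.\tag{2.5}$$

Let $W$ have the law $\mathcal E$ on $S\setminus\{b,\ell\}$ with the original homes. Two applications of $E_2$ give the same description under $\{I=b,T=i\}$ as under $\{T=b,I=i\}$. If $i=\ell$, the remaining items have the values $W$. If $i\ne\ell$, item $\ell$ has the value $W_i$, and every $j\notin\{b,\ell,i\}$ has the value $W_j$. Item $i$ has the largest value under the first condition and the smallest under the second. Comparing coordinates other than $b$, we find

$$M_i\ge\max(L_i,L_\ell),\qquad i\ne b.\tag{2.6}$$

Suppose first that $\theta\ge1$. Let $f^*$ be $f$ with $X_\ell$ replaced by the largest value. Apply the induction hypothesis to $f^*$ and item $\ell$, conditionally on $T=b$. With the description just given, this yields

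$$L\le E(f^*\mid T=b)\le E(f^*\mid T=b,I=\ell)=M_\ell.$$

The left side of (2.5) is then $L+(\theta-1)(L-M_\ell)\le L\le M$.

Suppose next that $\theta<1$. Condition (2.3) is equivalent to $p_\ell\ge1-\theta$. Also $P(I=i\mid T=b)=p_i$, so $L=\sum_{i\ne b}p_iL_i$. By (2.6),

$$
\begin{aligned}
M-(1-\theta)M_\ell&=(p_\ell-1+\theta)M_\ell+\sum_{i\ne b,\ell}p_iM_i\\
&\ge(p_\ell-1+\theta)L_\ell+\sum_{i\ne b,\ell}p_i\{\theta L_i+(1-\theta)L_\ell\}=\theta L.
\end{aligned}
$$

This is (2.5). $\square$

**THEOREM 2.6.** *In the Cayley model with $n\ge2$ and $\theta=e^\beta$, the following are equivalent.*

(a) *$(x_{\sigma(1)},\dots,x_{\sigma(n)})$ is NA for every $x\in\mathbb R^n$.*

(b) *The pair $(\sigma(1),\sigma(n))$ is NQD.*

(c) *$\theta^2\ge(n-2)(1-\theta)$.*

PROOF. Clearly (a) implies (b). Under (b), Properties $E_1$ and $E_2$ give

$$\frac{\theta}{N(N-1)}=P\{\sigma(1)=n,\ \sigma(n)=1\}\ge P\{\sigma(1)=n\}P\{\sigma(n)=1\}=\frac1{N^2},$$

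which rearranges to (c).

Assume (c). Every score vector is an increasing function of one without ties, so it suffices to prove that every $\mathcal E(h)$ is NA. We use induction on $n$, a single item being trivial. Let $f$ and $g$ be increasing functions of the coordinates in $A$ and $B$, where $A,B$ partition $S$. By symmetry, assume that the owner $\ell$ of the smallest value lies in $A$. The first term on the right of (1.2) is at most zero by $E_2$ and induction.

Put $F(i)=E(f\mid I=i)$ and $G(i)=E(g\mid I=i)$. By $E_2$, the law given $I=i$ is obtained from the law given $I=\ell$ by exchanging coordinates $i$ and $\ell$. Hence $G(a)=G(\ell)$ for $a\in A$, and $G(b)\le G(\ell)$ for $b\in B$. By Lemma 2.5,

$$\operatorname{Cov}\{F(I),G(I)\}=\sum_{b\in B}P(I=b)\{F(b)-Ef\}\{G(b)-G(\ell)\}\le0.\qquad\square$$

For $n=3$ the threshold is $\theta=(\sqrt5-1)/2$, and it increases to 1 with $n$. So a fixed $\beta$ gives NA for all $n$ exactly when $\beta\ge0$.

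For the footrule we use two published results. A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part.

(i) (Brändén, Haglund, Visontai and Wagner, 2011.) Let $(a_{ir})$ be a square Ferrers matrix, that is, a zero-one matrix whose rows have nested supports. Then the permanent of $\big(a_{ir}y_r+(1-a_{ir})z_i\big)$ is stable in the variables $y_r,z_i$.

(ii) (Borcea, Brändén and Liggett, 2009.) Binary random variables with a stable probability generating function are NA.

**THEOREM 2.7.** *In the footrule model with $\beta\ge0$, the pair $(\sigma(i),\sigma(j))$ is NQD whenever $i\ne j$.*

PROOF. We may assume $\beta>0$. Put $\xi_r=e^{2\beta r}$. For arbitrary positive $\eta_1,\dots,\eta_n$, consider the larger family

$$P(\sigma)\propto\prod_k\min(\eta_k,\xi_{\sigma(k)}).\tag{2.7}$$

The footrule model is the case $\eta_k=\xi_k$, because $2\min(k,r)=k+r-|k-r|$.

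Let $O_k$ be the indicator of $\xi_{\sigma(k)}>\eta_k$. In (i), let $a_{kr}$ be the indicator of $\xi_r\le\eta_k$, substitute $y_r=\xi_r$, and replace $z_k$ by $\eta_kz_k$. Positive scalings preserve stability, and so do real substitutions when the result is not identically zero. The result here is a positive multiple of the generating function of $(O_k)$. By (ii),

$$\operatorname{Cov}(O_i,O_j)\le0\quad\text{for all }\eta_1,\dots,\eta_n.\tag{2.8}$$

We now pass from these particular thresholds to all thresholds. Write $E_s$ and $\operatorname{Cov}_s$ for the model with $\eta_i=s$, the other parameters being fixed.

*Claim.* Let $\phi$ be a fixed function of $\sigma$ with $\operatorname{Cov}_s(\phi,O_i)\le0$ for all $s>0$. Then $\operatorname{Cov}_\eta(\phi,1\{\sigma(i)>r\})\le0$ for all $\eta>0$ and $1\le r<n$.

The function $s\mapsto E_s\phi$ is continuous and piecewise smooth, with right derivative $\operatorname{Cov}_s(\phi,O_i)/s$. Hence it is decreasing. Take $s=\xi_r$, so that $O_i=1\{\sigma(i)>r\}$ under $E_s$.

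If $\eta\le s$, then on $\{\sigma(i)>r\}$ the $i$th factor of (2.7) is constant under both parameters. Thus

$$E_\eta\{\phi\mid\sigma(i)>r\}=E_s\{\phi\mid\sigma(i)>r\}\le E_s\phi\le E_\eta\phi.$$

If $\eta>s$, then on $\{\sigma(i)\le r\}$ that factor equals $\xi_{\sigma(i)}$ under both parameters. Thus

$$E_\eta\{\phi\mid\sigma(i)\le r\}=E_s\{\phi\mid\sigma(i)\le r\}\ge E_s\phi\ge E_\eta\phi.$$

In either case the claim follows.

Apply the claim with $\phi=O_j$, using (2.8). It gives $\operatorname{Cov}(1\{\sigma(i)>r\},O_j)\le0$ for all parameter values. Now apply the claim to item $j$, with $\phi=1\{\sigma(i)>r\}$. The conclusion is NQD. $\square$

We turn to the limits of these extensions. Allowing arbitrary scores imposes a lower bound on any law of $\sigma$, whether or not it has the form (1.1).

**RESULT 2.8.** *Suppose that $(x_{\sigma(1)},\dots,x_{\sigma(n)})$ is NA for every $x$. Then for every permutation $\pi$, every set $A$ of items and every $j\notin A$,*

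$$P\{\sigma=\pi\text{ on }A\cup\{j\}\}\ge P\{\sigma=\pi\text{ on }A\}\,P\{\sigma(j)=\pi(j)\}.\tag{2.9}$$

*In particular, $P(\sigma=\pi)\ge\prod_iP\{\sigma(i)=\pi(i)\}$.*

PROOF. Choose distinct scores so that the ranks in $\pi(A)$ carry the $|A|$ largest and the rank $\pi(j)$ carries the smallest. Then $\sigma=\pi$ on $A$ exactly when $x_{\sigma(i)}\ge x_{\pi(i)}$ for all $i\in A$. Also $\sigma(j)=\pi(j)$ exactly when $x_{\sigma(j)}\le x_{\pi(j)}$. The first event is increasing and the second is decreasing, so NA gives (2.9). $\square$

The Cayley model at the threshold of Theorem 2.6 attains equality in (2.9), with $A=\{1\}$, $j=n$ and $\pi$ the transposition of 1 and $n$.

**RESULT 2.9.** *Arbitrary scores cannot be allowed in the Kendall model if $\beta\ne0$ and $n$ is large enough. Nor can they be allowed in the footrule model if $n=3$ and $e^{-2\beta}<\sqrt2-1$.*

PROOF. In the Kendall model we may assume $q=e^{-\beta}<1$. Write $[k]=1+q+\dots+q^{k-1}$. The coding in the proof of Theorem 2.3 gives, for $n\ge3$,

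$$P\{\sigma(2)=n-1\mid\sigma(1)=n\}=\frac{q^{n-2}}{[n-1]},\qquad P\{\sigma(2)=n-1\}=\frac{q^{n-3}([n-2]+q^n)}{[n]\,[n-1]}.$$

So (2.9) requires $q^{n-2}+q^{n-1}\ge1$, which fails for large $n$.

For the footrule, apply (2.9) to the events $\sigma(1)=3$ and $\sigma(2)=2$. With the weights in Table 1, it requires $2q+q^2\ge1$. $\square$

TABLE 1. *Weights of $\sigma(1)\sigma(2)\sigma(3)$ for three items*

| Distance | $q$ | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|---|
| Footrule | $e^{-2\beta}$ | 1 | $q$ | $q$ | $q^2$ | $q^2$ | $q^2$ |
| Spearman | $e^{-2\beta}$ | 1 | $q$ | $q$ | $q^3$ | $q^3$ | $q^4$ |
| Hamming | $e^{-\beta}$ | 1 | $q^2$ | $q^2$ | $q^3$ | $q^3$ | $q^2$ |
| Ulam | $e^{-\beta}$ | 1 | $q$ | $q$ | $q$ | $q$ | $q^2$ |

**RESULT 2.10.** *In the Spearman, Hamming and Ulam models with $n=3$, some pair of ranks fails to be NQD whenever the parameter $q$ of Table 1 is less than $\sqrt2-1$.*

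PROOF. Let $Z$ be the total weight in the relevant row. Direct calculation gives

$$
\begin{aligned}
\text{Spearman:}&\quad Z^2\operatorname{Cov}(1\{\sigma(1)\ge2\},1\{\sigma(3)=3\})=q^2(1-2q-q^2),\\
\text{Hamming:}&\quad Z^2\operatorname{Cov}(1\{\sigma(1)\ge2\},1\{\sigma(2)=3\})=q^3(1-2q-q^2),\\
\text{Ulam:}&\quad Z^2\operatorname{Cov}(1\{\sigma(1)\ge2\},1\{\sigma(2)=3\})=q(1-2q-q^2).
\end{aligned}
$$

Each is strictly positive in the stated range. $\square$

Theorems 2.3, 2.6 and 2.7, with Results 2.9 and 2.10, give the following classification.

**COROLLARY 2.11.** *Let $d$ be one of the six distances.*

(a) *The ranks are pairwise NQD for all $n$ and all $\beta\ge0$ if and only if $d$ is the Kendall, Cayley or footrule distance.*

(b) *The vector $(x_{\sigma(1)},\dots,x_{\sigma(n)})$ is NA for all $n$, all $\beta\ge0$ and all $x$ if and only if $d$ is the Cayley distance.*

We have not been able to decide whether the footrule ranks are NA for all $n$ and all $\beta\ge0$.

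**REMARK 2.12.** Theorem 2.3 does not extend to the model of Fligner and Verducci (1986), in which each $c_j$ has its own parameter $q_j$. Take $n=3$, $q_1=1$ and $q_2\to0$. The limit is uniform on 123, 213 and 312. Under it the events $\sigma(2)\ge2$ and $\sigma(3)=3$ have covariance $1/9$.

**REMARK 2.13.** The Kendall and Cayley models can be NA without being negatively dependent in sequence (JP Definition 2.13). Let $n=3$. In the Kendall model with $q<1$,

$$P\{\sigma(1)\ge2\mid\sigma(2)=2\}=\frac{q^3}{1+q^3}<\frac q{1+q}=P\{\sigma(1)\ge2\mid\sigma(2)=3\}.$$

In the Cayley model with $\theta>1$,

$$P\{\sigma(2)=3\mid\sigma(3)=1\}=\frac1{1+\theta}<\frac\theta{1+\theta}=P\{\sigma(2)=3\mid\sigma(3)=2\}.$$

So the separation in JP Remark 2.16 already occurs in two standard families.

## 3. Applications.

**3.1. *Selection by judges who have preferences.*** Suppose $m$ judges rank $n$ candidates independently. Each judge follows either a Kendall model or a Cayley model satisfying (2.3). The model, the parameter and the central ranking may all vary from judge to judge. Let $R_i$ be the rank total of candidate $i$.

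By Theorems 2.3 and 2.6 and Properties $P_6$ and $P_7$, the vector $(R_1,\dots,R_n)$ is NA. For disjoint groups $J_1,\dots,J_p$ of candidates and any cutoffs $t_1,\dots,t_p$, it follows that

$$P\Big\{\max_{i\in J_k}R_i\ge t_k,\ k=1,\dots,p\Big\}\le\prod_{k=1}^pP\Big\{\max_{i\in J_k}R_i\ge t_k\Big\}.\tag{3.1}$$

Groups of size one give a bound on the probability that a specified set of candidates is selected. The bounds of JP Section 3.2(c) therefore hold at every one of these configurations, with the marginal probabilities computed at that configuration. If footrule judges with $\beta\ge0$ are also admitted, each pair $(R_i,R_j)$ with $i\ne j$ is still NQD.

**3.2. *Linear rank statistics.*** Let $V=\sum_ia_i(\sigma(i))$. In the Kendall model, assume that every $a_i$ is increasing. In the Cayley model, assume (2.3) and that the $a_i$ are increasing with respect to some common ordering of the ranks. The latter covers $a_i(r)=w_ix_r$ with $w_i\ge0$ and arbitrary $x$, and hence the total of any subsample.

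In both cases the summands are NA. Let $V^*$ be the sum of independent variables with the same marginal laws. The comparison theorem of Shao (2000) for NA sums gives

$$E\psi(V)\le E\psi(V^*)\quad\text{for every convex }\psi.\tag{3.2}$$

The usual Chernoff, Hoeffding and Bernstein bounds for $V^*$ thus apply to $V$ with unchanged constants.

**3.3. *Categorical data without independence.*** Partition the items into classes $A_k$ and the ranks into classes $B_l$, and put

$$X_{kl}=\#\{i\in A_k:\sigma(i)\in B_l\}.$$

For uniform $\sigma$ this is the table with fixed margins of JP Section 3.5, whose rows and columns are NA.

Every row and every column remains NA in the Cayley model under (2.3), whatever the two partitions. For column $l$, take $x_r=1\{r\in B_l\}$ in Theorem 2.6 and sum over the disjoint classes $A_k$. For the rows, apply the same argument to $\sigma^{-1}$, which again follows a Cayley model with parameter $\theta$.
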